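# Tree Tensor Network Reservoir Computing: Tree Size and Bond Dimension Fix the Nonlinear Order Attainable at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree Tensor Network Reservoir Computing (TTN-RC) applies a linear readout to an ensemble of small, independent random trees. We determine which orders of nonlinearity such an ensemble can combine with long memory at polynomial cost. For scalar inputs, a fixed tree size $n$ and a fixed bond dimension $\chi\ge2$, the boundary is
$$D^*=\min(n/2,\ \chi-1).$$
At every tensor scale $\sigma_T>0$, a random ensemble approximates, with high probability, all Volterra filters of order at most $D^*$, memory $\tau$ and bounded coefficients to uniform error $\varepsilon$. The number of trees and the readout norm are polynomial in $\tau/\varepsilon$. At every higher order there is a product of delayed inputs for which a sufficiently small inverse-polynomial uniform error requires a readout norm exponential in $\tau$. This holds for any number of trees, random or trained, that have the echo state property and parameters bounded by $\tau$. For trees that satisfy a singular-value contraction criterion and have moderate input weights, we also prove failure in mean square. Under independent uniform inputs, the $R^2$ score of a suitable product tends to zero unless the readout norm is at least stretched exponential. For ensembles of uncoupled $d$-level quantum reservoirs with freely chosen channels, the corresponding boundary is $d-1$.

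## 1. Introduction

A reservoir computer drives a fixed dynamical system with a signal and trains only a linear readout of its state [1, 2]. The reservoir must therefore both store past inputs and form nonlinear combinations of them. The two abilities are commonly tested together by asking the readout to reproduce products of delayed inputs [3].

Sasaki, Chen and Sogabe [4] introduced TTN-RC, in which the recurrent map is a random tree tensor network. Large trees have exponentially small or large outputs, so they split the reservoir into $M$ independent small trees, which they call a hierarchical ensemble. Their theory concerns stability as a function of the tensor scale $\sigma_T$. They point out that it does not fully explain how performance depends on the partition, ask for a theory of the approximation error, and suggest that the depth of a tree controls its nonlinearity.

The underlying question is whether many small modules can replace a larger one. It also arises for spatial multiplexing of quantum reservoirs [5], and for block-diagonal recurrent networks, where experiments indicate that width does not compensate for a small block size [6]. In a different tensor-network reservoir, processing capacity has been observed to grow with the bond dimension [7].

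Classical universality theorems and approximation bounds [8–10] do not answer this question, because they let the coupled system or a nonlinear readout grow. State-tracking results for diagonal models [11] concern which automata can be represented. The closest earlier result is that of Ran-Milo et al. [12] for linear systems. They prove that a real diagonal system needs exponential dimension or weights to reproduce a long delay, whereas a complex diagonal system does not. Orvieto et al. [13] describe a related benefit of complex eigenvalues. In the language of modules, these results separate sizes one and two at order one.

Here we find the boundary for nonlinear trees of every size. A tree can sustain $\min(n/2,\chi-1)$ independent oscillation frequencies, and a product of $D$ well-separated inputs requires $D$ of them inside one tree. Neither the sigmoid nor additional trees can supply a missing frequency at polynomial cost.

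The contributions, for fixed module size and scalar input, are the following.

- **Polynomial cost up to the boundary.** At any $\sigma_T>0$, the random ensemble of [4] approximates all Volterra filters of order at most $D^*$ with bounded coefficients at polynomial cost (Theorem 1).
- **Exponential cost beyond it.** At higher orders, a sufficiently small inverse-polynomial uniform error forces an exponential readout norm, for any trees with the echo state property and parameters bounded by the memory length (Theorem 2).
- **Vanishing $R^2$ score.** For contractive trees with moderate input weights, a readout of polynomial norm explains a vanishing fraction of the variance of a suitable higher-order product under independent uniform inputs (Theorem 3).
- **Quantum ensembles.** For uncoupled $d$-level reservoirs with freely chosen channels and the echo state property, the boundary is $d-1$ (Theorem 4).

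Section 2 defines the model and the cost, and describes the method. Section 3 states the results, Section 4 discusses their meaning and limits, and Section 5 concludes. The appendices contain the proofs.

## 2. Methods

### 2.1. Hierarchical ensemble

The tree size $n\ge2$, called $\tilde N_x$ in [4], is a power of two. The bond dimension is $\chi\ge2$, and the input satisfies $u(t)\in[-1,1]$. One tree evolves by
$$x(t+1)=f\Big(\Psi\,\big[\phi(x_1(t))\otimes\cdots\otimes\phi(x_n(t))\big]+W^{\rm in}u(t)\Big).\tag{1}$$
Here $f(a)=1/(1+e^{-a})$ acts componentwise and $\phi(x)=(\cos\frac{\pi x}2,\sin\frac{\pi x}2)$. The $n\times2^n$ matrix $\Psi$ is the contraction of a balanced binary tree of three-leg tensors. Internal bonds have dimension $\chi$, and the output leg of the root has dimension $n$.

A *random tree* is drawn as in [4]. Its tensor entries are independent $\mathcal N(0,\sigma_T^2/(d_\alpha d_\beta))$ variables, where $d_\alpha,d_\beta$ are the dimensions of the two incoming legs. Its input weights are independent and uniform on $[-1,1]$.

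We use the centred state $s=\frac\pi2(x-\frac12)$, which lies in $\mathcal X=[-\frac\pi4,\frac\pi4]^n$. After a rotation of each leaf index, (1) becomes
$$s(t+1)=\tilde f\big(L\Phi(s(t))+wu(t)\big),\tag{2}$$
where
$$\tilde f(\alpha)=\frac\pi4\tanh\frac{4\alpha}\pi,\qquad \Phi(s)=\bigotimes_{i=1}^n(\cos s_i,\sin s_i),\qquad w=\frac\pi8W^{\rm in},\qquad \|L\|=\frac\pi8\|\Psi\|.$$
Vector norms are Euclidean and matrix norms are operator norms. The entries of $\Phi$ are $\Phi_S=\prod_{i\in S}\sin s_i\prod_{i\notin S}\cos s_i$, for $S\subseteq\{1,\dots,n\}$.

A tree has the *echo state property* (ESP) if every left-infinite input has exactly one left-infinite trajectory in $\mathcal X$. This trajectory is its echo state.

We call a tree *contractive* if $\|L\|<1$, that is, if $\|\Psi\|<8/\pi$. This is the analogue of Jaeger's singular-value criterion [1]. The vectors $\partial_i\Phi$ are orthonormal and $0<\tilde f'\le1$, so the update is $\|L\|$-Lipschitz. Contractive trees therefore have the ESP.

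The output of an ensemble and its *readout norm* are
$$y(t)=h_0+\sum_{m=1}^Mh_m\cdot s^{(m)}(t),\qquad \Lambda=\sum_{m=1}^M\|h_m\|.\tag{3}$$
Only trees with the ESP may receive nonzero weight, and they are evaluated in their echo states. Thus $y$ is a function of the input history. The other trees have no effect, since the trees are uncoupled.

### 2.2. Tasks and cost

Let $\mathcal V(D,\tau)$ be the set of polynomials of degree at most $D$ in $u(t-1),\dots,u(t-\tau)$ with coefficients in $[-1,1]$. These are the Volterra filters of order $D$ and memory $\tau$. Among them are the *delay products*
$$y^*(t)=u(t-k_1)\cdots u(t-k_D),\qquad 1\le k_1<\dots<k_D\le\tau.$$

The *uniform error* is the supremum of $|y(t)-y^*(t)|$ over all inputs. For independent inputs uniform on $[-1,1]$, we also use
$$\mathrm{NMSE}=\frac{\mathbb E\,(y-y^*)^2}{\operatorname{Var}y^*},\qquad R^2=1-\mathrm{NMSE}.$$

The cost of an approximation is the pair $(M,\Lambda)$. If $W_{\rm out}$ is the readout vector in the coordinates of (1), then $\Lambda\le\sqrt M\,\|W_{\rm out}\|$. An exponential $\Lambda$ therefore requires either exponentially many trees or an exponential value of the norm that ridge regression penalizes.

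Throughout, $c,C>0$ denote constants that depend only on $n,\chi,D$, or on $d,D$ in the quantum case. They may change from line to line. Any other dependence is indicated.

### 2.3. Theoretical analyses

Set
$$r=\min(n,\,2\chi-1),\qquad D^*=\lfloor r/2\rfloor=\min(n/2,\,\chi-1).\tag{4}$$
The Jacobian of a tree has rank at most $r$, so it has at most $D^*$ conjugate pairs of nonreal eigenvalues.

For the upper bound, we embed $D^*$ slowly damped rotations in one tree and extract the product of their responses. Fourier inversion across the ensemble then selects the delays. As in the random universality argument of [14], a large random sample contains a close copy of every unit that the construction needs.

For the lower bounds, we regard the order-$D$ response as a function of the $D$ gaps between the inputs. Carleman linearization (see, for example, [15]) expresses it through matrix powers whose frequencies are integer combinations of at most $D^*$ angles. If $D>D^*$, the $D$ frequencies satisfy an integer relation. The responses of all trees then concentrate on one small subset of the frequency torus, whereas a delay product has a flat spectrum. We measure this with a binomial window, a multidimensional relative of the finite differences used in [12].

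Under dense random input a tree need not remain near its rest state, so this expansion is not enough. We prove that a contractive tree either is driven so weakly that the expansion applies, or forgets in every direction before the oldest input is needed.

## 3. Results

### 3.1. Polynomial cost at every tensor scale

**Theorem 1.** *Let $D\le D^*$. There is $\kappa=\kappa(n,\chi)$ and, for every $\sigma_T>0$, a constant $C_\sigma=C(n,\chi,\sigma_T)$ with the following property. Let $\tau\ge2$ and $\varepsilon,\beta\in(0,\frac12]$, and draw*
$$M\ge C_\sigma\,(\tau/\varepsilon)^\kappa\log(1/\beta)$$
*independent random trees. With probability at least $1-\beta$, every filter in $\mathcal V(D,\tau)$ is approximated with uniform error at most $\varepsilon$ by a readout that has $\Lambda\le(\tau/\varepsilon)^\kappa$ and uses only contractive trees.*

*For $D^*<D<r$, the same statement holds with $e^\tau/\varepsilon$ in place of $\tau/\varepsilon$.*

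In particular, delay products of order $D\le D^*$ attain $R^2\ge1-3^D\varepsilon^2$ at polynomial cost. The proof is in Appendix A.

### 3.2. Exponential cost beyond the boundary

**Theorem 2.** *Let $D>D^*$. There are $\kappa',c>0$ such that, for every sufficiently large $\tau$, some delay product of order $D$ and memory $\tau$ has the following property. Take any finite collection of trees with the ESP whose tensor entries and input weights are at most $\tau$ in absolute value. Every readout that approximates the product with uniform error at most $\tau^{-\kappa'}$ satisfies*
$$\Lambda\ge e^{c\tau}.$$

The number of trees is unrestricted, and their tensors may be trained for the target. A random ensemble of polynomial size satisfies the bound on the entries with probability tending to one.

Theorems 1 and 2 thus show that **the random ensemble approximates $\mathcal V(D,\tau)$ uniformly at a cost polynomial in $\tau/\varepsilon$ if and only if $D\le\min(n/2,\chi-1)$.** For $D^*<D<r$, the necessary readout norm at error $\tau^{-\kappa'}$ is $e^{\Theta(\tau)}$. Theorem 2 is proved in Appendices B and C.

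### 3.3. Performance under random inputs

For contractive trees, the same boundary appears at constant error on typical inputs.

**Theorem 3.** *Let $D>D^*$, and let the inputs be independent and uniform on $[-1,1]$. There is $c>0$ such that, for every sufficiently large $\tau$, some delay product of order $D$ and memory $\tau$ has the following property. For any finite collection of contractive trees with $\|W^{\rm in}\|\le\tau^c$, every readout with $\Lambda\le\exp(\tau^c)$ has*
$$R^2\le\tau^{-c}.$$

The trees may be driven far into the nonlinear range of the sigmoid. For large $\tau$ the class includes all trees used in Theorem 1. Within this class, the best $R^2$ score at polynomial cost on the hardest delay product tends to one for $D\le D^*$ and to zero for $D>D^*$. The proof is in Appendix D.

### 3.4. Quantum ensembles

A *$d$-level module*, with $d\ge2$, evolves by $\hat\rho(t+1)=\mathcal E_{u(t)}(\hat\rho(t))$. Here $\mathcal E_u$ is a quantum channel on $d\times d$ matrices that depends measurably on $u$. We require the ESP, defined as above on the set of density matrices. The output of an ensemble is
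$$y=h_0+\sum_m\operatorname{tr}\big(O_m\hat\rho^{(m)}\big),\qquad\Lambda=\sum_m\|O_m\|,$$
with Hermitian observables $O_m$.

**Theorem 4.** *(a) Let $D\le d-1$, $\tau\ge2$ and $\varepsilon\in(0,\frac12]$. There is an ensemble of at most $(\tau/\varepsilon)^C$ modules that approximates every filter in $\mathcal V(D,\tau)$ with uniform error at most $\varepsilon$ and $\Lambda\le(\tau/\varepsilon)^C$.*

*(b) Let $D\ge d$ and $\eta\in(0,1)$, and let the inputs be independent and uniform on $[-1,1]$. There is $c_\eta=c(d,D,\eta)>0$ such that, for every sufficiently large $\tau$, some delay product of order $D$ and memory $\tau$ has $R^2\le\eta$ for every finite ensemble with $\Lambda\le e^{c_\eta\tau}$.*

The proof is in Appendix E.

## 4. Discussion

### 4.1. Tree depth, bond dimension and nonlinearity

The results give a precise form to the suggestion in [4] that depth controls nonlinearity. Each additional layer doubles the order attainable at polynomial cost, until the bond dimension becomes the constraint. The sizes $n=4,8,16$ tested there with $\chi\ge10$ give $D^*=2,4,8$. A bond dimension above $n/2+1$ does not raise $D^*$.

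The boundary does not depend on $\sigma_T$. The tensor scale changes how often a useful tree is drawn, and it enters Theorem 1 only through the prefactor $C_\sigma$.

### 4.2. Other modular reservoirs

The proof of Theorem 2 uses only analytic bounds on the update and the number of nonreal eigenvalues at rest. It applies unchanged to ensembles of $n$-node sigmoid echo state networks, for $D>\lfloor n/2\rfloor$. By Theorem 4, modules of $k$ qubits reach order $2^k-1$, and spatial multiplexing cannot raise this order at polynomial cost.

### 4.3. Scope of the results

The theorems are asymptotic in $\tau$ at fixed module size. The exponent $\kappa$ is large and has not been optimized, so they do not predict the NARMA scores of [4]. They concern the existence of a readout, rather than its estimation from finite data.

We have not proved Theorem 3 for noncontractive trees with the ESP. Those trees are covered only by Theorem 2. The modules in Theorem 4(a) are designed rather than random.

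## 5. Conclusion

A hierarchical ensemble combines long memory with nonlinearity at polynomial cost exactly up to order $\min(n/2,\chi-1)$, in the uniform sense of Theorems 1 and 2. For contractive trees with moderate input weights, the same order separates asymptotically perfect from vanishing $R^2$ scores. Natural next steps are to find the optimal polynomial exponent and to decide whether noncontractive trees can do better in mean square.

## Appendix A. Construction of the readout

### A.1. Designed ensembles

A *design of size $\Sigma$* consists of at most $\Sigma$ trees and a readout with $\Lambda\le\Sigma$. Each tree must have tensor entries bounded by $C$, input weights in $[-1,1]$, and $\|L\|\le1-1/\Sigma$. We allow complex readouts and take the real part at the end.

A filter is *cheap* if, for every $\varepsilon\in(0,\frac12]$, a design of size $(\tau/\varepsilon)^C$ approximates it with uniform error $\varepsilon$. Suppose that for every $\varepsilon$ a filter is within $\varepsilon$ of a combination of at most $(\tau/\varepsilon)^C$ cheap filters, with coefficients at most $(\tau/\varepsilon)^C$. Then it is cheap as well.

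Put $q=1-1/\tau$, so that $q^{-\tau}\le4$.

**Lemma 1.** *Consider trees with bounded tensor entries, $L=L_0+\eta L_1$ and $w=\sum_jz_jw_j$, where there are boundedly many parameters $(\eta,z)$, $\|L_0\|\le q$ and $\|L_1\|,\|w_j\|\le C$. Every Taylor coefficient of bounded order of the echo state at $(\eta,z)=0$ is cheap.*

*Proof.* For $\|(\eta,z)\|\le c/\tau$, the update contracts by the factor $1-1/(2\tau)$. The echo state is smooth in the parameters, by the implicit function theorem in $\ell^\infty$.

A derivative of order $k$ satisfies a linear recursion with the same contraction factor. Its source is a polynomial in lower derivatives with bounded coefficients. By induction, the derivative is at most $\tau^{C_k}$, uniformly in the input.

A finite-difference quotient with step $(\varepsilon/\tau)^C$ therefore approximates the coefficient within $\varepsilon$. This quotient is a design of the required size. ∎

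### A.2. Memory blocks

Declare some nodes *active*, with at most $\chi-1$ in each half of the tree. Let every proper subtree pass upward the products $\Phi_\emptyset$ and $\Phi_{\{i\}}$, formed over its own leaves, for its active leaves $i$. These are at most $\chi$ numbers, and each is a product of one number from each child. The root can then output any linear combination of the full products $\Phi_\emptyset$ and $\Phi_{\{i\}}$ with $i$ active.

Group the active nodes into $J$ blocks. A *complex block* has a node $i$ in the left half and a node $i'$ in the right half. Its state is $\xi_j=s_i+\mathrm is_{i'}$. Its two pre-activations, meaning the arguments of $\tilde f$ in (2), are the real and imaginary parts of
$$\lambda_j\big(\Phi_{\{i\}}+\mathrm i\,\Phi_{\{i'\}}\big)+z_jc_ju,\qquad |\lambda_j|\le q,\quad c_j\in\{1,-\mathrm i\}.$$
A *real block* is one node, with $\xi_j=s_i$, real $\lambda_j$, $c_j=1$ and pre-activation $\lambda_j\Phi_{\{i\}}+z_ju$. For now all other pre-activations are zero, so $\|L\|=\max_j|\lambda_j|$.

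The coefficient of $z_j$ in $\operatorname{Re}\xi_j$ is
$$X_j=\operatorname{Re}(c_jZ_{\lambda_j}),\qquad Z_\lambda(t)=\sum_{k\ge0}\lambda^ku(t-1-k).$$
In an expression that is linear in $X_j$, combining the two choices of $c_j$ replaces $X_j$ by $Z_{\lambda_j}$ or by $Z_{\bar\lambda_j}$.

Individual delays are recovered by Fourier inversion. For $0\le k<\tau\le Q$,
$$\frac1Q\sum_{\lambda^Q=q^Q}\lambda^{-k}Z_\lambda(t)=u(t-1-k)+\sum_{j\ge1}q^{jQ}u(t-1-k-jQ).\tag{A1}$$
The last sum is at most $\varepsilon$ in absolute value when $Q=\lceil C\tau\log(1/\varepsilon)\rceil$.

Real blocks recover delays at exponential cost. Interpolate $\lambda\mapsto Z_\lambda(t)$ at the $Q$ points $j/(16Q)$, $1\le j\le Q$. Since $|Z_\lambda|\le2$ on $|\lambda|=\frac12$, Hermite's remainder formula bounds the error on $|\lambda|=\frac1{16}$ by $C(2/7)^Q$. The Lagrange basis polynomials are bounded by $C^Q$ on that circle.

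By Cauchy's estimate, the $k$th coefficient of the interpolant is within $C16^k(2/7)^Q$ of $u(t-1-k)$. It is a combination of the $Q$ sampled values with weights at most $16^kC^Q$. Taking $Q=\lceil C(\tau+\log(1/\varepsilon))\rceil$ gives error $\varepsilon$ with weights at most $(e^\tau/\varepsilon)^C$.

In both constructions below, the subspace $\xi_j=0$ is invariant when $z_j=0$, so it contains the echo state. The Taylor series of $\xi_j$ is therefore divisible by $z_j$. We compute modulo $z_1^2,\dots,z_J^2$. On active nodes we then have $\cos s_i=1$ and $\sin s_i=s_i$, and $\tilde f$ acts as the identity.

### A.3. Multiplication at a spare node

Suppose that some node $o$ is not active. Fix $b\in(0,\frac12)$ and put $\zeta=s_o-\tilde f(b)$. Contract leaf $o$ with the unit vector $(\cos\tilde f(b),\sin\tilde f(b))$, so that it contributes $\cos\zeta$ to every product in place of $\cos s_o$. Give node $o$ the pre-activation
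$$b\,\Phi_\emptyset+\eta\sum_{j=1}^J\Phi_{\{i_j\}}+z_0u,$$
where $i_j$ is the first node of block $j$. At $\eta=0$ its row of $L$ is orthogonal to the other rows. Hence $\|L_0\|\le q$, and Lemma 1 applies.

Put $p=f(8b/\pi)$. The addition formula for the sigmoid gives, modulo $z_1^2,\dots,z_J^2$,
$$\begin{aligned}
\xi_j(t+1)&=\lambda_j\xi_j(t)\cos\zeta(t)+z_jc_ju(t),\\
\zeta(t+1)&=\frac\pi2\,\frac{p(1-p)(e^{Y(t)}-1)}{1+p(e^{Y(t)}-1)},\\
Y&=\frac8\pi\Big[b(\cos\zeta-1)+\eta\cos\zeta\sum_j\operatorname{Re}\xi_j+z_0u\Big].
\end{aligned}\tag{A2}$$

Solve (A2) order by order in $(\eta,z)$. All constant terms vanish. A coefficient of $\zeta$ is determined by coefficients of lower order. A coefficient of $\xi_j$ solves a stable linear recursion whose source involves only lower orders. Thus every coefficient of bounded order is a polynomial in $p$ and $b$ of bounded degree, whose own coefficients are filters independent of $b$.

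Now regard $p$ and $b$ as independent indeterminates in this recursion. The series $\zeta$ is divisible by $p$. Modulo $p^2$ we therefore have $\cos\zeta=1$ and
$$\zeta(t+1)=\frac{\pi p}2\Big(\exp\Big[\frac8\pi\Big(\eta\sum_jz_jX_j(t)+z_0u(t)\Big)\Big]-1\Big).$$
For $J+m\ge1$, the coefficient of $p^1b^0\eta^Jz_0^mz_1\cdots z_J$ in $\zeta(t)$ is a nonzero constant times
$$u(t-1)^m\prod_{j=1}^JX_j(t-1).\tag{A3}$$

The functions $b\mapsto p(b)^ib^k$ are linearly independent on $(0,\frac12)$, because the exponential function is transcendental. A fixed linear combination of evaluations at finitely many values of $b$ therefore extracts the coefficient of $p^1b^0$. By Lemma 1, (A3) is cheap.

Apply (A1) to each factor. Every monomial with $m$ factors at delay one and $J$ factors at delays in $[2,\tau]$ is then cheap, provided that $2J<n$ and $J\le\chi-1$. The delays may repeat.

If $J<r$, we can instead divide $J$ real blocks as evenly as possible between the halves and still have a spare node. Real interpolation then approximates every monomial of degree less than $r$ by a design of size $(e^\tau/\varepsilon)^C$.

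### A.4. Trees without a spare node

For degree at most $D^*$, one case remains: $J=n/2\le\chi-1$ and $m=0$. If $J=1$, then Lemma 1 and (A1) suffice.

Let $J\ge2$, and use $J$ complex blocks. Each quarter of the tree has $J/2$ leaves. Since $J/2+2\le\chi$, it and its subtrees have room to pass the product of the sines of all their leaves as well. The top tensor of the left half can therefore replace $\Phi_{\{i_1\}}$ by $\Phi_{\{i_1\}}+\eta\Phi_{\{i_1,\dots,i_J\}}$. Modulo the squares,
$$\xi_1(t+1)=\lambda_1\xi_1(t)+\eta\lambda_1\prod_j\operatorname{Re}\xi_j(t)+z_1c_1u(t).$$
The coefficient of $\eta z_1\cdots z_J$ in $\xi_1(t)$ is $\sum_{k\ge1}\lambda_1^k\prod_jX_j(t-k)$, and it is cheap by Lemma 1.

Replace $X_1$ by $Z_{\bar\lambda_1}$, and apply (A1) to the other factors. Errors in their product are amplified by at most $\tau^2$. With $\lambda_1=qe^{\mathrm i\theta}$, we obtain the cheap filter
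$$\sum_{k\ge1,\ j\ge0}q^{k+j}e^{\mathrm i(k-j)\theta}\,u(t-1-k-j)\,P(t-k),$$
where $P$ is any product of $J-1$ inputs with delays in $[1,\tau]$.

For $0\le l\le\tau$, multiply by $e^{\mathrm i(l-1)\theta}$ and average over $Q$ equally spaced angles. This selects $j=k+l-1$, apart from terms with $k+j\ge Q-\tau$. Their total is at most $C\tau^2e^{-Q/(2\tau)}$. Hence
$$S_l[P](t)=\sum_{k\ge1}q^{2k+l-1}u(t-2k-l)\,P(t-k)$$
is cheap. These sums telescope:
$$S_l[P](t)-S_{l+2}[P(\cdot-1)](t)=q^{l+1}\,u(t-l-2)\,P(t-1).$$
Take $l\le\tau-2$ and the delays of $P$ in $[1,\tau-1]$. This gives every monomial with $J$ delays in $[2,\tau]$.

### A.5. Proof of Theorem 1

There are at most $(\tau+1)^D$ monomials. Approximate each within $\varepsilon/(2(\tau+1)^D)$ and merge the designs. We obtain one set of trees that gives, for every target in $\mathcal V(D,\tau)$, a design of size $\Sigma$ with error $\varepsilon/2$. Here $\Sigma=(\tau/\varepsilon)^C$ if $D\le D^*$, and $\Sigma=(e^\tau/\varepsilon)^C$ if $D<r$.

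Change every parameter of a designed tree by at most $\gamma=c\varepsilon/\Sigma^2$. Then $L$ and $w$ change by at most $C\gamma$, and the tree remains contractive. Its echo state changes by at most $C\Sigma\gamma$. Doing this for all trees changes the output by at most $\varepsilon/2$.

A tree has boundedly many parameters, and their density is bounded below on the relevant compact set. A random tree therefore lies within $\gamma$ of a given designed tree with probability at least $c_\sigma\gamma^C$, where only $c_\sigma$ depends on $\sigma_T$. The probability that some designed tree has no such copy among the $M$ samples is at most
$$\Sigma\exp(-c_\sigma\gamma^CM).$$
This is at most $\beta$ for the stated $M$, if $\kappa$ and $C_\sigma$ are large enough. Transfer the readout weights to the copies, adding them when copies coincide. ∎

## Appendix B. A spectral obstruction

**Lemma 2.** *Let $V$ be an $N\times N$ matrix with spectral radius at most $\varrho\le1$ and $\|V\|\le\Gamma$, where $\Gamma\ge1$. For $k\ge1$,*
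$$\|V^k\|\le(2\Gamma k)^N\varrho^{\max(k-N,0)}.$$

*Proof.* In a Schur basis, $V$ is the sum of a diagonal matrix of norm at most $\varrho$ and a strictly triangular matrix of norm at most $2\Gamma$. Products with $N$ or more strictly triangular factors vanish. Hence $\|V^k\|\le\sum_{j\le\min(k,N-1)}\binom kj(2\Gamma)^j\varrho^{k-j}$, which gives the bound. ∎

Let $g,H\ge1$ be integers. Call nonzero numbers $\mu_1,\dots,\mu_D$ *$(g,H)$-resonant* if
$$g\arg\mu_j\equiv\sum_{i=1}^{D-1}e_{ji}\theta_i\pmod{2\pi},\qquad j=1,\dots,D,$$
for some real $\theta_i$ and integers $|e_{ji}|\le H$.

For $0<\delta\le\frac12$, let $\Omega_{g,H,\delta}$ be the set of $\omega\in(\mathbb R/2\pi\mathbb Z)^D$ such that $\max_j|e^{\mathrm i\omega_j}-\mu_j|\ge\delta$ for every resonant tuple. This set is compact. We write $|\Omega|$ for normalized Lebesgue measure.

**Lemma 3.** $|\Omega_{g,H,\delta}|\ge1-CgH^{D^2}\delta$.

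*Proof.* The $D$ rows of $(e_{ji})$ are linearly dependent. By Cramer's rule, there is a nonzero integer vector $\mathbf m$ with $\sum_jm_je_{ji}=0$ for all $i$ and $|m_j|\le(D-1)!\,H^{D-1}$.

If $|e^{\mathrm i\omega_j}-\mu_j|<\delta$ for all $j$, then each $\omega_j$ is within $2\delta$ of $\arg\mu_j$. So $g\,\mathbf m\cdot\omega$ is within $CgH^{D-1}\delta$ of $2\pi\mathbb Z$. For a fixed $\mathbf m\ne0$, this event has measure at most $CgH^{D-1}\delta$. There are at most $CH^{D(D-1)}$ choices of $\mathbf m$. ∎

A *module kernel* is a function of $a\in\{0,\dots,\ell\}^D$ of the form
$$K(a)=\nu\big(U^{a_D}BU^{a_{D-1}}\cdots BU^{a_1}h\big).\tag{B1}$$
Here $h\in\mathbb C^N$, $\nu$ is a linear functional, $U$ has spectral radius at most one, and $\|U\|,\|B\|,\|\nu\|\le\Gamma$ with $\Gamma\ge1$.

**Lemma 4.** *Let $\ell\ge2N$ be even, and put $a^*=(\ell/2,\dots,\ell/2)$. Suppose that $K$ differs pointwise by at most $\gamma$ from a sum of module kernels with $\sum_m\|h_m\|\le\Lambda$. Suppose also that*
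$$\max_j\operatorname{dist}(e^{\mathrm i\omega_j},\operatorname{spec}U_m)\ge\delta$$
*for every $m$ and every $\omega$ in a measurable set $\Omega$. Then*
$$\sum_a|K(a)-\mathbf 1_{a=a^*}|^2\ge|\Omega|-2(\ell+1)^D\Big[\gamma+\Lambda(2\Gamma\ell)^{2ND}e^{-\ell\delta^2/16}\Big].$$

*Proof.* Define
$$\hat K(\omega)=\sum_aK(a)e^{-\mathrm i\omega\cdot a}\prod_j\frac{\binom\ell{a_j}}{\binom\ell{\ell/2}}.$$
The weights are at most one and equal one at $a^*$. By Parseval's identity, the sum in the lemma is at least
$$\int|\hat K(\omega)-e^{-\mathrm i\omega\cdot a^*}|^2\,d\omega\ge|\Omega|-2\sup_\Omega|\hat K|.$$

For a kernel (B1), the binomial theorem replaces each $U^{a_j}$ by $V_j^\ell$, where $V_j=\frac12(I+e^{-\mathrm i\omega_j}U)$. The remaining scalar factor is at most $(\ell+1)^D$.

For $|v|\le1$ we have $|(1+v)/2|^2\le1-|1-v|^2/4$. Thus every $V_j$ has spectral radius at most one, and for $\omega\in\Omega$ some $V_j$ has spectral radius at most $e^{-\delta^2/8}$. Apply Lemma 2 to all $D$ factors and sum over the modules. The pointwise error contributes at most $(\ell+1)^D\gamma$ to $|\hat K|$. ∎

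## Appendix C. Lower bound for the uniform error

### C.1. The rest state

Consider a tree with the ESP. By Brouwer's theorem, its zero-input update has a fixed point $s^*$, which lies in the interior of $\mathcal X$. This point is the echo state for zero input. Let $A$ be the Jacobian there.

**Lemma 5.** *The matrix $A$ has spectral radius at most one and at most $D^*$ conjugate pairs of nonreal eigenvalues.*

*Proof.* An eigenvalue outside the closed unit disc would give a nonconstant left-infinite orbit near $s^*$, by the unstable manifold theorem. This would contradict the ESP.

For $n\ge4$, write $L\Phi(s)=T_{\rm root}(v\otimes v')$, where $v,v'\in\mathbb R^\chi$ come from the two halves of the tree. Every first derivative of $v\otimes v'$ lies in $\mathbb R^\chi\otimes v'+v\otimes\mathbb R^\chi$. This space has dimension at most $2\chi-1$, so $\operatorname{rank}A\le r$. For $n=2$ the same bound is trivial. Since $A$ is real, the claim follows. ∎

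Write $w=\|w\|\hat w$ with $\|\hat w\|=1$. Put $\xi=s-s^*$, $\Gamma_0=\max(1,\|L\|)$ and
$$F(\xi,v)=\tilde f\big(L\Phi(s^*+\xi)+\hat wv\big)-s^*.$$
The dynamics is $\xi(t+1)=F(\xi(t),\|w\|u(t))$. The map $F$ is holomorphic and bounded by $C$ for $\|\xi\|,|v|\le c/\Gamma_0$. After decreasing $c$, Cauchy's estimates give, on this set,
$$\|F(\xi,v)-A\xi\|\le C\Gamma_0^2(\|\xi\|^2+|v|).$$

**Lemma 6.** *For $k\ge2$ there is $\rho\ge(\Gamma_0k)^{-C}$ with the following property. The first $k$ iterates of $\xi_{j+1}=F(\xi_j,v_j)$ are holomorphic, and have norm at most one, for complex $\|\xi_0\|,|v_j|\le\rho$.*

*Proof.* By Lemmas 2 and 5, $\|A^j\|\le G:=(2\Gamma_0k)^n$ for $j\le k$. Put $\varrho=c/(\Gamma_0^2Gk)$ and $\rho=\varrho^2$. If all earlier iterates have norm at most $\varrho$, then variation of constants gives
$$\|\xi_j\|\le G\rho+CkG\Gamma_0^2(\varrho^2+\rho)\le\varrho$$
for small $c$. The lemma follows by induction. ∎

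### C.2. Linearization on polynomials

Consider polynomials in $(\xi,z)\in\mathbb C^{n+1}$ modulo terms of total degree greater than $H$, with the Euclidean norm on coefficients. This space has dimension $N\le(H+1)^{n+1}$. Since $F(0,0)=0$, the operator
$$(\mathcal C_uP)(\xi,z)=P\big(F(\xi,zu),z\big)$$
is well defined on it. Cauchy's estimates give $\|\mathcal C_u\|\le(C\Gamma_0)^H$ for complex $|u|\le1$.

Identify a readout vector $h$ with the polynomial $h\cdot\xi$. Regard $h\cdot\xi(t)$ as a function of $\xi(t_0)$ and of the input strength $z$. Its Taylor polynomial of degree $H$ is
$$\mathcal C_{u(t_0)}\cdots\mathcal C_{u(t-1)}h.\tag{C1}$$

The image of a monomial $\xi^\alpha z^k$ under $\mathcal C_u$ is $(A\xi)^\alpha z^k$ plus further terms. Each further term has either a higher total degree, or the same total degree and a higher power of $z$. Thus $\mathcal C_u$ is block triangular, with diagonal blocks independent of $u$.

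The eigenvalues of $\mathcal C_0$, and of any average of the $\mathcal C_u$, are consequently products of at most $H$ eigenvalues of $A$. By Lemma 5 they lie in the closed unit disc. If $D>D^*$, any $D$ nonzero ones are $(2,H)$-resonant, because doubling the arguments removes the signs of real eigenvalues. So these operators satisfy the spectral hypothesis of Lemma 4 on $\Omega_{2,H,\delta}$. This set is the same for all trees.

### C.3. Proof of Theorem 2

Take $H=D$, and fix $\delta$ with $|\Omega_{2,D,\delta}|\ge\frac12$. Let $\ell$ be the largest even integer with $D(\ell+1)\le\tau$. For $a\in\{0,\dots,\ell\}^D$, define the delays
$$k_j(a)=\sum_{i\le j}(a_i+1).\tag{C2}$$
The target is the product with delays $k_j(a^*)$. Suppose that $\Lambda\le e^{c\tau}$, and let $\varepsilon\le1$ be the uniform error.

For each $a$, apply the input with $u(t-k_j(a))=v_j$ and zeros elsewhere. Every tree is at rest until the first pulse. The target equals $v_1\cdots v_D\,\mathbf 1_{a=a^*}$. Put
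$$K(a)=\partial_{v_1}\cdots\partial_{v_D}y(t)\big|_{v=0}.$$
By (C1), the contribution of one tree has the form (B1), with
$$U=\mathcal C_0,\qquad B=\partial_u\mathcal C_u|_{u=0},\qquad \nu(P)=(BP)(0,\|w\|).$$
There is no truncation error, since the term $v_1\cdots v_D$ has degree exactly $D$ in $z$.

Here $N\le C$, and the bound on the entries gives $\Gamma\le\tau^C$. For small $c$ and large $\tau$, Lemma 4 yields $\sum_a|K(a)-\mathbf 1_{a=a^*}|^2\ge\frac14$. Hence some $a$ satisfies
$$|K(a)-\mathbf 1_{a=a^*}|\ge\tfrac12\tau^{-D}.\tag{C3}$$

For this $a$, let $E(v)=y(t)-y^*(t)$. By Lemma 6, $E$ is holomorphic and bounded by $\Lambda+2$ on a polydisc of radius $\rho=\tau^{-C}$. At real points, $|E|\le\varepsilon$. On the polydisc of radius $\rho/2$, its Taylor polynomial of total degree $\tau$ differs from it by at most $(\Lambda+2)2^{-\tau}$.

Bernstein's inequality states that $|P'(0)|\le k\max_{[-1,1]}|P|$ for a polynomial of degree at most $k$. Applying it in each variable gives
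$$|K(a)-\mathbf 1_{a=a^*}|\le(2\tau/\rho)^D\big[\varepsilon+(\Lambda+2)2^{-\tau}\big].$$
Choose $c<\log2$ and compare with (C3). It follows that $\varepsilon>\tau^{-\kappa'}$ for a constant $\kappa'$ and all large $\tau$. ∎

## Appendix D. Lower bound for the mean-square error

### D.1. Weakly driven trees

The first lemma uses the cubic saturation of the sigmoid, which also underlies the analysis of critical echo state networks in [16].

**Lemma 7.** *If a tree is contractive and $\|w\|\le1$, then its echo state satisfies $\|\xi(t)\|\le C\|w\|^{1/3}$ for every input.*

*Proof.* The derivative $\tilde f'$ is even and decreases with $|\alpha|$. Thus $\Delta=|\tilde f(\alpha)-\tilde f(\alpha')|$ is at most $2\tilde f(|\alpha-\alpha'|/2)$. Since $\tilde f^{-1}(x)\ge x+cx^3$ for $0\le x<\pi/4$, we get $|\alpha-\alpha'|^2\ge\Delta^2+c\Delta^4$. Summing over the nodes gives
$$\|\xi(t+1)\|^2+c\|\xi(t+1)\|^4\le(\|\xi(t)\|+\|w\|)^2.$$
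So $\bar\xi=\sup_t\|\xi(t)\|$ satisfies $c\bar\xi^4\le2\bar\xi\|w\|+\|w\|^2$. Either $\bar\xi\le\|w\|$, or $c\bar\xi^3\le3\|w\|$. ∎

### D.2. Driving forces forgetting

A tree might conceivably drive some of its nodes strongly while storing old inputs in the others. The tensor-product structure rules this out.

**Lemma 8.** *Let $\|L\|\le1$ and $w\ne0$. Two trajectories started at any two points of $\mathcal X$, and driven by the same independent uniform inputs, satisfy*
$$\mathbb E\|s(T)-s'(T)\|^2\le C\exp\Big(-cT\min\big(\|w\|,\|w\|^{-1}\big)^{C}\Big).$$

*Proof.* Fix $s_0\in\mathcal X$ and a unit tangent vector $v_0$. With $\alpha_t=L\Phi(s_t)+wu_t$, the tangent dynamics is
$$y_t=L\,\Phi'(s_t)v_t,\qquad v_{t+1}=\operatorname{diag}\big(\tilde f'(\alpha_t)\big)\,y_t,$$
where the Jacobian $\Phi'$ is an isometry. Define the expected loss
$$\psi(L,w,s_0,v_0)=1-\mathbb E\|v_{n+1}\|^2\ge0.$$

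*Step 1: $\psi>0$ whenever $w\ne0$.* Suppose that $\psi=0$. By continuity, $\|v_t\|=1$ for all $t\le n+1$ and all inputs. Since $\tilde f'(\alpha)=1$ only at $\alpha=0$, we have
$$v_{t+1}=y_t,\qquad (v_{t+1})_i\,(\alpha_t)_i=0$$
for $t\le n$ and every node $i$. These quantities are analytic in the inputs. Hence, for each $i$ and $t$, one of the two factors vanishes identically.

Let $E_t\subseteq\mathbb R^n$ be the span of the values of $v_t$ over all inputs. Fix $1\le t\le n$, and let $S$ be the set of nodes at which $v_t$ is not identically zero. For $i\in S$, both $(\alpha_{t-1})_i$ and $(s_t)_i$ vanish identically. In particular, $w_i=0$.

Embed $\mathbb R^S$ in the tensor product over $S$ by sending the $i$th basis vector to the basis tensor indexed by $\{i\}$. Then
$$\Phi'(s_t)v_t=v_t\otimes\Phi^{S^c}(s_t),$$
where $\Phi^{S^c}$ is the encoding of the nodes outside $S$. Let $G_t$ be the span of these vectors over all inputs.

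The contraction $L$ preserves the norm of each of these vectors, so they lie in the kernel of $I-L^{\mathsf T}L$. Thus $L$ is injective on $G_t$. Since $LG_t=E_{t+1}$, we obtain $\dim E_{t+1}=\dim G_t$.

Now take the entry indexed by $\emptyset$ in the second tensor factor. This defines a linear map from $G_t$ onto $E_t$, because all cosines are positive on $\mathcal X$.

This map is not injective. Changing $u_{t-1}$ alone leaves the nonzero vector $v_t=y_{t-1}$ unchanged. It changes $\tan (s_t)_i$ at a node with $w_i\ne0$, and that node lies outside $S$. We obtain two nonparallel vectors of $G_t$ with parallel images.

Consequently $\dim E_{t+1}>\dim E_t$ for $1\le t\le n$. Since $\dim E_1\ge1$, this gives $\dim E_{n+1}>n$, a contradiction.

*Step 2: a uniform bound.* We use the Łojasiewicz inequality [17, Theorem 6.4]. If $F_1,F_2$ are real analytic near a compact semialgebraic set, and $F_2$ vanishes at every zero of $F_1$ in that set, then $|F_1|\ge c|F_2|^C$ there.

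Apply it to $\psi$ and $\|w\|^2$ on the set $\|L\|\le1$, $\|w\|\le1$, $s_0\in\mathcal X$, $\|v_0\|=1$. It gives $\psi\ge c\|w\|^C$ for $\|w\|\le1$.

For $\|w\|>1$, condition on all $n+1$ inputs being at most $1/\|w\|$ in absolute value. This event has probability $\|w\|^{-n-1}$, and on it the dynamics has the law of a tree with input vector $\hat w$. Hence $\psi\ge c\|w\|^{-n-1}$.

Finally, apply these bounds conditionally to successive groups of $n+1$ steps. Integrating the tangent vector along the segment between the two initial states proves the lemma. ∎

### D.3. Proof of Theorem 3

*Choice of scales.* Let $H$ be a large integer and put $\delta=H^{-D^2-1}$. By Lemma 3, $|\Omega_{2,H,\delta}|\ge1-C/H$.

Contractive trees have $\Gamma_0=1$, so we can use Lemma 4 with $\Gamma=C^H$ and $N\le(H+1)^{n+1}$. Choose $\ell=2H^{C_1}$, with the integer $C_1$ so large that $\ell\ge2N$ and
$$(2\Gamma\ell)^{2ND}e^{-\ell\delta^2/16}\le2^{-H}.$$
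Let $\rho\ge\ell^{-C}$ be the radius in Lemma 6 for $k=D(\ell+1)$.

Assume that $\|w\|\le\ell$ for all trees. Call a tree *weak* if $\|w\|\le\ell^{-C_2}$. By Lemma 7, we can choose $C_2$ so that weak trees always satisfy $\|\xi(t)\|,\|w\|\le\rho/2$. Choose $T=\ell^{C_3}$, with the integer $C_3$ so large that the bound in Lemma 8 is at most $Ce^{-2\ell}$ for every tree that is not weak.

Use the delays (C2), but increase the largest delay $k_D(a)$ by $T$. The target is the product for $a=a^*$. Define
$$K(a)=3^D\,\mathbb E\Big[y(t)\prod_{j=1}^Du(t-k_j(a))\Big].$$
The products for different $a$ are orthogonal and have variance $3^{-D}$. Bessel's inequality gives
$$\mathrm{NMSE}\ge\sum_a|K(a)-\mathbf 1_{a=a^*}|^2.\tag{D1}$$

*Trees that are not weak.* Reverse the sign of $u(t-k_D)$. This preserves the input law and reverses the sign of the product. The two resulting trajectories then receive at least $T$ common inputs, which are independent of the earlier ones. By Lemma 8, the tree contributes at most $Ce^{-\ell}\|h\|$ to $|K(a)|$.

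*Weak trees.* Put $t_0=t-k_{D-1}-a_D$. Then $t-t_0\le D(\ell+1)$ and $t-k_D=t_0-T-1$. By Lemma 6 and Cauchy's estimate, $h\cdot\xi(t)$ differs by at most $2^{-H}\|h\|$ from the polynomial (C1) evaluated at $(\xi(t_0),\|w\|)$.

The inputs at times $t_0,\dots,t-1$ are independent of one another and of the pair $(u(t_0-T-1),\xi(t_0))$. Up to an error $C2^{-H}\|h\|$, the contribution of the tree therefore has the form (B1), with
$$U=\mathbb E\,\mathcal C_u,\qquad B=3\,\mathbb E[u\,\mathcal C_u],\qquad \nu(P)=3\,\mathbb E\big[u(t_0-T-1)\,P(\xi(t_0),\|w\|)\big].$$
By stationarity, $\nu$ does not depend on $a$. Its norm is at most $3\sqrt N$. The spectral hypothesis for $U$ was verified in Appendix C.2.

*Conclusion.* Lemma 4 and (D1) give
$$R^2\le\frac CH+C(\ell+1)^D\Lambda\,2^{-H}.$$
All delays are at most $H^{C_4}$ for a constant $C_4$. Take $H=\lfloor\tau^{1/C_4}\rfloor$ and $c=1/(2C_4)$. For large $\tau$, the hypothesis $\|W^{\rm in}\|\le\tau^c$ implies $\|w\|\le\ell$, and $\Lambda\le\exp(\tau^c)$ implies $R^2\le\tau^{-c}$. ∎

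## Appendix E. Quantum ensembles

### E.1. Proof of Theorem 4(a)

It suffices to approximate each monomial at polynomial cost. Write it as $\prod_{j=1}^Ju(t-k_j)^{m_j}$, with $\tau\ge k_1>\dots>k_J\ge1$ and $J\le d-1$. Put $q=1-1/\tau$ and $\theta_0=0$, and define
$$G(u)=\sum_{j=1}^Ju^{m_j}\big(|j\rangle\langle j-1|-|j-1\rangle\langle j|\big),\qquad V_u=e^{zG(u)}\operatorname{diag}(e^{\mathrm i\theta_0},\dots,e^{\mathrm i\theta_{d-1}}),$$
$$\mathcal E_u(\hat\rho)=q\,V_u\hat\rho V_u^\dagger+(1-q)\operatorname{tr}(\hat\rho)\,|0\rangle\langle0|.$$
For real $z$ this channel contracts the trace distance by $q$, so the module has the ESP.

Its echo state is the mixture of the pure states $V_{u(t-1)}\cdots V_{u(t-k)}|0\rangle$, $k\ge0$, with weights $(1-q)q^k$. Since $\|G\|\le2$, the derivative of order $J+1$ of the echo state with respect to $z$ is bounded by $C\tau^{J+1}$.

Reaching level $J$ requires $J$ upward transitions. Summing over their delays gives
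$$z^{-J}\langle J|\hat\rho(t)|0\rangle=\sum_{l_1\ge\dots\ge l_J\ge1}c_l\,q^{l_1}\prod_{j=1}^Je^{\mathrm i\theta_j(l_j-l_{j+1})}u(t-l_j)^{m_j}+O(|z|\tau^{J+1}).$$
Here $l_{J+1}=1$, and $c_l\in(0,1]$ is the product of the reciprocal factorials of the multiplicities in $l$.

The exponents $l_j-l_{j+1}$ determine $l$. Take the discrete Fourier coefficient that corresponds to $l=k$, using $Q>\tau$ equally spaced values of each of $\theta_1,\dots,\theta_J$. The sum above becomes $q^{k_1}$ times the monomial, apart from terms with $l_1\ge Q$. These total at most $\sum_{l_1\ge Q}l_1^Jq^{l_1}$.

Choose $Q=\lceil C\tau\log(\tau/\varepsilon)\rceil$ and $z=c\varepsilon\tau^{-J-1}$, divide by $q^{k_1}\ge\frac14$, and take the real part. This gives error $\varepsilon$ with $Q^J$ modules and $\Lambda\le Cz^{-J}$. ∎

### E.2. Proof of Theorem 4(b)

We use the following theorem of Wolf and Pérez-García [18, Theorem 8]. For a channel on $d\times d$ matrices, the span of the eigenvectors with eigenvalues of modulus one has the form $0\oplus\bigoplus_k\mathcal M_{d_k}\otimes\hat\rho_k$. Here $\mathcal M_{d_k}$ is a full matrix algebra, $\hat\rho_k$ is a fixed density matrix, and $\sum_kd_k\le d$. The channel acts on this space by permuting matrix factors of equal size and conjugating them by unitaries.

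The $d!$th power of the channel therefore conjugates each factor by a unitary. Normalize each unitary to have an eigenvalue equal to one. At most $\sum_k(d_k-1)\le d-1$ free phases remain. For $D\ge d$, any $D$ eigenvalues of modulus one of the channel are thus $(d!,1)$-resonant.

By Lemma 3, choose $\delta_0$ such that $\Omega=\Omega_{d!,1,\delta_0}$ has measure at least $1-\eta/2$. The continuous function
$$(\omega,\mathcal E)\mapsto\max_j\operatorname{dist}(e^{\mathrm i\omega_j},\operatorname{spec}\mathcal E)$$
has no zero on the product of $\Omega$ with the compact set of channels. It is therefore bounded below by some $\delta>0$ that depends only on $d,D,\eta$.

Take $\ell$, the delays (C2) and the target as in Appendix C.3, and put $K(a)=3^D\,\mathbb E[y(t)\prod_ju(t-k_j(a))]$. Write $\mathcal E_u^*$ for the dual channel acting on observables. By independence and stationarity, each module contributes exactly a kernel (B1), with
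$$h=O,\qquad U=\mathbb E\,\mathcal E_u^*,\qquad B=3\,\mathbb E[u\,\mathcal E_u^*],\qquad \nu(P)=\operatorname{tr}\big(B(P)\,\mathbb E\hat\rho(t)\big).$$
The operator $U$ has the spectrum of the channel $\mathbb E\,\mathcal E_u$. In the Hilbert–Schmidt norm we have $N=d^2$, $\Gamma\le C$ and $\sum_m\|h_m\|\le\sqrt d\,\Lambda$. Lemma 4 and Bessel's inequality (D1) give
$$R^2\le\eta/2+\tau^C\Lambda e^{-\ell\delta^2/16}.$$
For large $\tau$ we have $\ell\ge\tau/(2D)$, so the claim holds with $c_\eta=\delta^2/(64D)$. ∎
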